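# Grafting the right density: Differentially private noise that is optimal up to constants for every symmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract—** Designing an additive noise mechanism amounts to choosing a density. We determine the best choice, up to universal constants, for $K$-dimensional sum queries whose sensitivity set is convex and invariant under permutations and sign changes. We assume $\epsilon\le1$ and $L=\log(\epsilon/\delta)\ge8$, and take the worst error over datasets of any size.

For $L\le K^{1/3}$, every $(\epsilon,\delta)$-private mechanism is matched by i.i.d. log-concave noise in all symmetric norms at once. For sets of Orlicz type, which include simultaneous $\ell_1$, $\ell_2$ and $\ell_\infty$ bounds, a single noise is optimal in every symmetric norm. We give its error explicitly, down to $\delta=0$. This noise is i.i.d. when $L\le\sqrt K$, and the three bounds contribute a Laplace, a Gaussian and a doubly exponential segment to its density. With only the first two bounds and $\log(eK)\le L\le\sqrt K$, the flipped Huber distribution is such a noise.

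As applications, we settle the maximum error of counts with bounded contributions, which contains an unavoidable $\log\log K$ term. We also show that concentrated privacy can lose a factor $\sqrt{\log K}$ even for super-polynomially small $\delta$.

## I. Introduction

Differential privacy (DP) limits what a released statistic reveals about one person [1]. For a numeric query it is usually obtained by adding noise, and the density of that noise governs the accuracy of the release.

In many dimensions, accuracy has more than one meaning. One analyst cares about the typical coordinate, another about the worst one, and a third about the worst one percent. A density that serves one of them may fail the others. Moreover, correlated or data-dependent noise might outperform every i.i.d. density.

In this article, we resolve these questions up to universal constants for symmetric problems. Throughout, "optimal" is meant in this sense.

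### A. Prior works

Muthukrishnan and Kalyani [2] introduced the flipped Huber distribution, which has a Laplace centre and Gaussian tails. They calibrated it using the $\ell_1$, $\ell_2$ and $\ell_\infty$ sensitivities together and reported numerical gains. They also pointed out that the optimal noise in arbitrary dimension was unknown.

Optimal noises are available for scalar queries [3], [4]. For a single count, one mechanism is exactly optimal for a wide class of losses [5], but exact universality fails for histograms [6]. Recent works optimize i.i.d. noise numerically [7] or prove asymptotic optimality of the Gaussian for squared error [8]. The bounds for general linear queries in [9]–[12] leave logarithmic factors in $K$ or $1/\delta$.

The closest results concern the maximum error of $K$ counts when one person changes at most $m$ of them.

- For $m=1$, the optimum has order $\min\{\log K,\log(1/\delta)\}/\epsilon$ [13].
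- For $m=K$, Steinke and Ullman [14] proved a lower bound of order $\sqrt{K\log(1/\delta)}/\epsilon$. Ghazi, Kumar and Manurangsi [15] attained it by iterative correction. Dagan and Kur [16] attained it with bounded i.i.d. noise, provided $\log(1/\delta)\le K/\operatorname{polylog}K$.
- For intermediate $m$, one can apply the noise of [16] or threshold Gaussian noise [17]. To our knowledge, the optimal order for general $(K,m,\delta)$ was not known.

Doubly exponential tails have appeared before, in the sinh-normal mechanism [18].

### B. Motivation

Let the noise density be proportional to $e^{-\psi}$. A coordinate reaches the height $\psi=u$ with probability about $e^{-u}$. An event of probability $e^{-L}$ can therefore place about $L/u$ prescribed coordinates at that height. Privacy must then bound the slope $\psi'$ at height $u$ by $\epsilon$ divided by the $\ell_1$-sensitivity of $L/u$ coordinates.

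Different heights thus see different sensitivities, which suggests a graft. We show that a bound of this kind is sufficient, and that every mechanism obeys it.

### C. Contributions

Assume $\epsilon\le1$ and $L=\log(\epsilon/\delta)\ge8$. The lower bounds concern sum queries on datasets of unrestricted size.

1. For every symmetric convex sensitivity set and $L\le K^{1/3}$, we characterize the achievable errors in all symmetric norms. I.i.d. log-concave noise attains all of them (Theorem 10).
2. For sets of Orlicz type and all $L\le\infty$, we construct one noise that is optimal in every symmetric norm and give a formula for its error (Theorem 11).
3. For $\ell_1$ and $\ell_2$ constraints and $\log(eK)\le L\le\sqrt K$, flipped Huber noise has this property (Corollary 12).
4. We determine the maximum error of counts for all $K$ and $m$ (Corollary 13), and separate it from the error under concentrated privacy (Theorem 14).

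### D. Basic notations

We write $a\wedge b=\min\{a,b\}$, and logarithms are natural. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve only universal constants. The absolute coordinates of $t\in\mathbb R^K$ in decreasing order are $t_1^*\ge\dots\ge t_K^*$, with $t^*_j=0$ for $j>K$. A set or a norm is *symmetric* if it is invariant under permutations and sign changes. Finally,
$$L=\log(\epsilon/\delta)\in[8,\infty],\qquad \lambda_j=L\wedge\log(eK/j).$$
Unless stated otherwise, $0<\epsilon\le1$.

### E. Organization of the paper

Section II gives the background and Section III the mechanism. Section IV proves privacy and optimality. Applications and limitations follow in Section V, and Section VI concludes.

## II. Background and essential definitions

### A. Differential privacy and accuracy

Let $\mathcal S\subset\mathbb R^K$ be a symmetric compact convex set with non-empty interior. A dataset $\mathcal D$ is a finite multiset of records from $\mathcal S\cap\mathbb R_+^K$, and the query $f(\mathcal D)$ is their sum. Neighbouring datasets differ by the addition or removal of one record.

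**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(\mathcal D)\in\mathcal E\}\le e^\epsilon\mathbb P\{\mathcal M(\mathcal D')\in\mathcal E\}+\delta$ for all neighbours and all events $\mathcal E$. Its error in a norm is
$$\operatorname{err}(\mathcal M)=\sup_{\mathcal D}\mathbb E\|\mathcal M(\mathcal D)-f(\mathcal D)\|.$$
A noise vector $T$ is $(\epsilon,\delta)$-DP for $\mathcal S$ if $\mathbb P\{T+d\in\mathcal E\}\le e^\epsilon\mathbb P\{T\in\mathcal E\}+\delta$ for all $d\in\mathcal S$ and all $\mathcal E$.

Such a noise protects any query whose changes between neighbours lie in $\mathcal S$. We use two measures of sensitivity:
$$D(k)=\max_{d\in\mathcal S}\sum_{i\le k}d_i^*,\qquad b=\max_{d\in\mathcal S}\Big[\sum_{i\le L}d_i^*+\Big(L\sum_{i>L}(d_i^*)^2\Big)^{1/2}\Big].\tag{1}$$
For $L\ge K$, this means $b=D(K)$. The bracket in (1) is the quantity that governs tails of Rademacher sums [19]. By symmetry and convexity, the *flat vectors*, whose non-zero entries are $k$ numbers $\pm D(k)/k$, belong to $\mathcal S$.

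Ky Fan's theorem [20] states that if $\sum_{i\le j}y_i^*\le\sum_{i\le j}z_i^*$ for all $j$, then $\|y\|\le\|z\|$ in every symmetric norm. Together with Jensen's inequality, it gives for every symmetric norm
$$0\le p_j\le A\big(\mathbb ET_j^*+\mathbb E\|T\|_1/K\big)\ \ \forall j\quad\Longrightarrow\quad\|p\|\le2A\,\mathbb E\|T\|.\tag{2}$$

### B. Privacy through the score

**Lemma 1.** Let $T$ have a density $g\in W^{1,1}(\mathbb R^K)$ and score $S=-\nabla\log g(T)$. If $\mathbb E(|\langle S,d\rangle|-\epsilon/2)_+\le\delta/2$ for all $d\in\mathcal S$, then $T$ is $(\epsilon,\delta)$-DP for $\mathcal S$.

*Proof.* The function $P(s)=\mathbb P\{T+sd\in\mathcal E\}$ satisfies
$$P'(s)=\mathbb E\big[\langle S,d\rangle\mathbf 1\{T+sd\in\mathcal E\}\big]\le\tfrac\epsilon2P(s)+\tfrac\delta2.$$
Hence $P(1)\le e^{\epsilon/2}(P(0)+\delta/2)\le e^\epsilon P(0)+\delta$. ∎

For finite $L$, define a norm on random variables by
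$$\|Z\|_{(L)}=\sup\{\mathbb E[\rho|Z|]:0\le\rho\le e^L,\ \mathbb E\rho\le1\}.$$
For every $s>0$,
$$\|Z\|_{(L)}\le e^L\mathbb E|Z|,\qquad \|Z\|_{(L)}\le\big(L+\log\mathbb Ee^{s|Z|}\big)/s.\tag{3}$$
The second bound is the entropy inequality, applied after enlarging $\rho$ to have mean one. Also,
$$\|Z\|_{(L)}\le A\quad\Longrightarrow\quad\mathbb E(|Z|-A)_+\le Ae^{-L}.\tag{4}$$
Indeed, the event $B=\{|Z|>A\}$ has probability below $e^{-L}$, since otherwise $\rho=\mathbf 1_B/\mathbb P(B)$ gives a contradiction. We may therefore take $\rho=e^L\mathbf 1_B$.

## III. Proposed mechanism

### A. Densities specified by their slope

**Definition 2.** Let $\kappa:[0,\infty)\to(0,\infty)$ be non-decreasing, and set $x(u)=\int_0^u\mathrm dv/\kappa(v)$. The *distribution with slope $\kappa$* has density proportional to $e^{-\psi(t)}$ on $|t|<x(\infty)$, where $\psi(t)=x^{-1}(|t|)$.

Thus $\psi'=\kappa(\psi)$ for $t>0$. The density is even, log-concave and absolutely continuous. A sample has the form $\sigma x(U)$ and score $\sigma\kappa(U)$. Here $\sigma$ is a uniform sign, and $U$ is independent of it with density proportional to $e^{-u}/\kappa(u)$. Since $1/\kappa$ is non-increasing, $U$ is stochastically smaller than a standard exponential variable. In particular, $\mathbb Ee^{3U/4}\le4$.

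**Lemma 2.** Let $T$ have i.i.d. coordinates $\sigma_ix(U_i)$, and put $\widehat M=K^{-1}\sum_ie^{3U_i/4}$. Then $\mathbb E\widehat M\le4$, and for all $j$,
$$T_j^*\le\tfrac43(1+\log\widehat M)\,x\big(\log(eK/j)\big).$$

*Proof.* Since $je^{3U_j^*/4}\le K\widehat M$, we have $U_j^*\le\frac43(1+\log\widehat M)\log(eK/j)$. The claim follows because $x$ is increasing and concave with $x(0)=0$. ∎

### B. The grafted mechanism

In this subsection, $L$ is finite.

**Definition 3.** A non-increasing function $w:[0,\infty)\to(0,\infty)$ is an *admissible width* if
$$\sum_{i\in I}\frac{|d_i|}{w(u_i)}\le1+\frac1L\sum_{i\in I}(1+u_i)\tag{5}$$
for all $d\in\mathcal S$, all index sets $I$ and all $u_i\ge0$. Its slope function and *error profile* are
$$\kappa_w(u)=\frac1{be^{-u/4}+w(u)}+\frac{e^{u/4-L}}b,\qquad p_j(w)=b+\int_0^{\lambda_j}w(u)\,\mathrm du.\tag{6}$$

Condition (5) is modelled on the Gluskin–Kwapień moment estimate [21]. In (6), the term $be^{-u/4}$ keeps the centre wide enough. The last term closes the support at a height of order $L$.

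The *grafted mechanism* adds i.i.d. noise with slope $c_0\epsilon\kappa_w$ to the coordinates of the query, where $c_0$ is the universal constant of Theorem 5.

### C. Sensitivity sets of Orlicz type

Let $\Phi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous, with $\Phi(0)=0$. Assume that it is finite near zero and not identically zero. Put
$$\mathcal S_\Phi=\Big\{d:\sum_i\Phi(|d_i|)\le1\Big\},\qquad\varphi(k)=k\max\{a:\Phi(a)\le1/k\}\quad(k>0).$$
We say that $\mathcal S$ is of *Orlicz type* if $\mathcal S_\Phi\subseteq\mathcal S\subseteq2\mathcal S_\Phi$. The function $\varphi$ is non-decreasing and $\varphi(k)/k$ is non-increasing. Moreover, $D(k)\ge\varphi(k)$ for integers $k\le K$.

**Lemma 3.** For all $a\ge0$ and $k>0$, we have $a/\varphi(k)\le\Phi(a)+1/k$. Consequently, if $\mathcal S$ is of Orlicz type, then $w_\Phi(u)=2\varphi\big(L/(1+u)\big)$ is admissible.

*Proof.* The inequality is clear for $a\le\varphi(k)/k$. Otherwise, convexity gives $\Phi(a)\ge(a/a')\Phi(a')\ge a/(ka')$ for $\varphi(k)/k<a'\le a$, and we let $a'$ decrease to $\varphi(k)/k$. To obtain (5), take $a=|d_i|/2$ and $k=L/(1+u_i)$, and sum over $I$. ∎

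The set $\{\|d\|_1\le\Delta_1,\ \|d\|_2\le\Delta_2,\ \|d\|_\infty\le\Delta\}$ used in [2] is of Orlicz type. Take $\Phi(a)=\max\{a/\Delta_1,a^2/\Delta_2^2\}$ for $a\le\Delta$, and $\Phi(a)=\infty$ otherwise. Then
$$\tfrac12w_\Phi(u)=\Delta_1\wedge\Delta_2\sqrt{\frac L{1+u}}\wedge\frac{\Delta L}{1+u}.$$
The equation $\psi'\propto1/w_\Phi(\psi)$ makes $\psi$ linear, quadratic and exponential on the three successive ranges. These are the Laplace, Gaussian and doubly exponential segments of the graft. Some of the ranges may be empty.

## IV. Theoretical analysis

### A. Privacy and accuracy of the grafted mechanism

**Lemma 4.** Let $w$ be admissible and $0\le\theta\le\kappa_w$. Let $U_1,\dots,U_K\ge0$ be either i.i.d. or a uniformly random permutation of fixed numbers, and put $M=\mathbb Ee^{3U_1/4}$. Let $\sigma_i$ be independent uniform signs, independent of the $U_i$. Then for every $d\in\mathcal S$,
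$$\Big\|\sum_i\sigma_id_i\theta(U_i)\Big\|_{(L)}\lesssim M.$$

*Proof.* In both cases, $\mathbb E\prod_ih_i(U_i)\le\prod_i\mathbb Eh_i(U_i)$ for non-negative non-decreasing functions $h_i$. For permutations, this is negative association [22].

We may assume $d=d^*$. Write $\theta=\theta_1+\theta_2$, where the parts are non-negative and bounded by the two respective terms of $\kappa_w$. Let $I=\{i:U_i\ge2\log(i/L)\}$, which contains every $i\le L$. We bound three sums.

*The $\theta_2$ terms.* Since $\|d\|_2\le b$, their sum has second moment at most $e^{-2L}M$. By (3), its norm is at most $\sqrt M$.

*The $\theta_1$ terms in $I$.* By (5), their sum is at most $1+W/L$ in absolute value, where $W=\sum_{i\in I}(1+U_i)$. We have
$$\mathbb Ee^{W/8}\le\prod_i\Big(1+2M\big(1\wedge(L/i)^{5/4}\big)\Big)\le e^{10ML}.$$
Hence $\|W\|_{(L)}\le88ML$ by (3).

*The $\theta_1$ terms outside $I$.* Call their sum $Z$. The $i$-th term is bounded by
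$$y_i(U_i)=\frac{d_i}b\Big(e^{U_i/4}\wedge\sqrt{i/L}\Big),\qquad i>L.$$
For $i>L$,
$$id_i^2\le\frac1{\lfloor L\rfloor}\Big(\sum_{l\le L}d_l\Big)^2+\sum_{l>L}d_l^2\le\frac{2b^2}L,$$
so $Ly_i\le\sqrt2$. Using $\cosh s\le1+s^2$ on $[0,\sqrt2]$, we obtain
$$\mathbb Ee^{L|Z|}\le2\prod_{i>L}\mathbb E\cosh(Ly_i(U_i))\le2\exp\Big(\frac{L^2M}{b^2}\sum_{i>L}d_i^2\Big)\le2e^{LM}.$$
Thus $\|Z\|_{(L)}\le3M$. Adding the three bounds proves the lemma, since $M\ge1$. ∎

**Theorem 5.** There is a universal $c_0>0$ with the following property. Let $L<\infty$ and let $w$ be admissible. Then i.i.d. noise with any slope $\kappa\le c_0\epsilon\kappa_w$ is $(\epsilon,\delta)$-DP for $\mathcal S$. For $\kappa=c_0\epsilon\kappa_w$ and every symmetric norm,
$$\mathbb E\|T\|\lesssim\frac{\|p(w)\|}\epsilon,\qquad\text{and always}\qquad\|T\|_\infty\lesssim\frac1\epsilon\Big(b+\int_0^Lw\Big).$$

*Proof.* For small $c_0$, Lemma 4 with $M\le4$ gives $\|\langle S,d\rangle\|_{(L)}\le\epsilon/2$. Privacy follows from (4) and Lemma 1.

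For accuracy, use the first term of $\kappa_w$ on $[0,4L]$ and the second term beyond. For all $v\le\infty$,
$$c_0\epsilon\,x(v)\le8b+\int_0^{v\wedge4L}w\le8b+4\int_0^{v\wedge L}w.$$
The case $v=\infty$ and Lemma 2 give the two bounds. ∎

### B. Necessary conditions for every mechanism

Fix an $(\epsilon,\delta)$-DP mechanism $\mathcal M$ with finite error, and let $L<\infty$. Choose a finite symmetric set $\mathcal S_0\subset\mathcal S$ that is closed under setting coordinates to zero. We require that it contain the flat vectors and a maximizer for $b$, and that $\mathcal S\subseteq2\operatorname{conv}\mathcal S_0$.

The first step is the averaging reduction of [10], [12].

**Lemma 6.** There is a random vector $T$ with a density such that $\mathbb E\|T\|\le2\operatorname{err}(\mathcal M)$ in every symmetric norm, and
$$\mathbb P\{T+nd\in\mathcal E\}\le e^{2q}\big(\mathbb P\{T\in\mathcal E\}+4qe^{-L}\big)\tag{7}$$
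for all $d\in\mathcal S_0$, all events $\mathcal E$ and all $q\ge\epsilon$. Here $n=\lfloor q/\epsilon\rfloor\ge q/(2\epsilon)$.

*Proof.* Form $\mathcal D$ by taking each vector of $\mathcal S_0\cap\mathbb R_+^K$ with an independent multiplicity, uniform on $\{1,\dots,N\}$, where $N\ge1/\delta$. Let $T_0=\mathcal M(\mathcal D)-f(\mathcal D)$.

Changing one multiplicity by one changes its law by $1/N$ in total variation. Hence, for non-negative $d\in\mathcal S_0$,
$$\mathbb P\{T_0\pm d\in\mathcal E\}\le e^\epsilon\mathbb P\{T_0\in\mathcal E\}+2\delta.$$
Every $d\in\mathcal S_0$ is a difference of two such vectors, so $2n$ applications give (7) for $T_0$.

The last display also shows that $R_0=\mathbb E\|T_0\|_1/K$ is positive. Obtain $T$ by adding to $T_0$ independent uniform noise on $[-R_0,R_0]^K$. This preserves (7), and by Ky Fan's theorem it at most doubles each expected norm. ∎

If $\mathcal M$ satisfies finitely many further guarantees $(\epsilon',\epsilon'e^{-L'})$, a large enough $N$ gives (7) for all of them, even when $\epsilon'>1$. We fix $T$ for the rest of this section.

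*1) The typical coordinate.* The following bound is proved in Appendix A by a tracing argument in the spirit of [14].

**Lemma 7.** $b\lesssim\epsilon\,\mathbb E\|T\|_1/K$.

*2) Gaps between order statistics.* If many large coordinates of $T$ were close together, a small shift would carry a few of them to the top of the ranking. Privacy forbids this.

**Lemma 8.** Let $1\le k\le r\le K/64$ be integers with $k\log(K/r)\le L/2$. Then
$$\mathbb E\big[T_r^*-T_{64r}^*\big]\ge\frac{D(k)}{4\epsilon}.$$
This holds for every $\epsilon\le k$.

*Proof.* Take $q=k$ in (7), and put $h=nD(k)/k\ge D(k)/(2\epsilon)$. Independently of $T$, choose a uniform $k$-subset $I$ and uniform signs $\sigma_i$. Let $v$ have entries $h\sigma_i$ on $I$ and zeros elsewhere. Consider
$$\mathcal E=\{t:\sigma_it_i\ge t_{2r}^*\text{ for all }i\in I\}.$$
Averaged over $I$ and $\sigma$, the probability that $T\in\mathcal E$ is exactly $2^{-k}\binom{2r}k/\binom Kk$.

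Let $B=\{T_r^*-T_{64r}^*\le h\}$. Since only $k\le r$ coordinates move, $(T+v)_{2r}^*\le T_r^*$. Therefore $T+v\in\mathcal E$ whenever $B$ occurs, $I$ lies among the $64r$ largest coordinates, and the signs agree. This has probability $\mathbb P(B)\,2^{-k}\binom{64r}k/\binom Kk$.

Averaging (7) over $I$ and $\sigma$ now yields
$$\mathbb P(B)\le\Big(\frac{e^2}{32}\Big)^k+4k\Big(\frac{2e^2K}{63r}\Big)^ke^{-L}\le\frac14+e^{-L/2}\le\frac12.$$
Thus the gap exceeds $h$ with probability at least $1/2$. ∎

*3) Several gaps at once.* Let $r_0$ be the largest power of $64$ not exceeding $K$. For integers $\ell\ge1$ with $64^\ell\le r_0$, put
$$r_\ell=64^{-\ell}r_0,\qquad G_\ell=\mathbb E\big[T_{r_\ell}^*-T_{r_{\ell-1}}^*\big].$$
Note that $\log(2K/r_\ell)\le10\ell$.

**Lemma 9.** Suppose $L\le K^{1/3}$. Let $a_1,\dots,a_k>0$ be the absolute values of distinct coordinates of a vector in $\mathcal S_0$. If the integers $\ell_i$ satisfy $1\le\ell_i\le(\log K)/30$ and $\sum_i\ell_i\le L/30$, then
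$$\sum_i\frac{a_i}{G_{\ell_i}}\le200\epsilon.$$

*Proof.* The hypotheses give $k\le L/30$ and $r_{\ell_i}\ge K^{2/3}\ge L^2$. Take $q=1$ in (7), and put $h_i=na_i$, so that $a_i/(2\epsilon)\le h_i\le a_i/\epsilon$.

Fix integers $\rho_i\in(r_{\ell_i},64r_{\ell_i}]$. Let $\rho_i+\nu_i$ be the number of coordinates with $|T_l|\ge T_{\rho_i}^*-h_i$. Choose uniformly random distinct indices $\pi_1,\dots,\pi_k$ and uniform signs $\sigma_i$. Let $v$ have the entry $\sigma_ih_i$ at $\pi_i$ and zeros elsewhere, and consider
$$\mathcal E=\{t:\sigma_it_{\pi_i}\ge t_{\rho_i+k}^*\text{ for all }i\}.$$

There are at most $(2K)^k$ choices of $(\pi,\sigma)$. Given $T$, at most $\prod_i(\rho_i+k)$ of them put $T$ in $\mathcal E$. Since $(T+v)_{\rho_i+k}^*\le T_{\rho_i}^*$, at least $\prod_i(\rho_i+\nu_i-k)$ of them put $T+v$ in $\mathcal E$. By (7),
$$\mathbb E\prod_i(\rho_i+\nu_i-k)\le e^2\Big(\prod_i(\rho_i+k)+4e^{-L}(2K)^k\Big).$$
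Here $k^2/\rho_i\le1/900$ and $\prod_i(2K/\rho_i)\le e^{L/3}$. Dividing by $\prod_i\rho_i$ gives $\mathbb E\prod_i(1+\nu_i/\rho_i)\le e^3$. By Jensen's inequality,
$$\sum_i\mathbb E\log(1+\nu_i/\rho_i)\le3.\tag{8}$$

We now average each $\rho_i$ over its range. Fix $i$ and $T$, and write $r=r_{\ell_i}$ and $\Gamma=T_r^*-T_{64r}^*$. The $63r$ values $T_\rho^*$ in this range lie in $J\le1+\Gamma/h_i$ disjoint intervals of length $h_i$. By Cauchy–Schwarz, at least $\frac12\big((63r)^2/J-63r\big)$ pairs share an interval. Hence the average of $\nu_i\wedge63r$ is at least $\frac12(63r/J-1)$.

Since $\log(1+s)\ge s/2$ on $[0,1]$, the average of $\log(1+\nu_i/\rho_i)$ is at least
$$\frac{h_i}{5(\Gamma+h_i)}-\frac1r.$$
This is convex in $\Gamma$, and $\sum_i1/r_{\ell_i}\le1$. Thus (8) implies $\sum_ih_i/(G_{\ell_i}+h_i)\le20$. Finally, Lemma 8 with $k=1$ gives $h_i\le4G_{\ell_i}$. Therefore $\sum_ih_i/G_{\ell_i}\le100$, which proves the claim. ∎

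### C. Independent noise suffices

**Theorem 10.** Let $\mathcal S$ be as in Section II, $\epsilon\le1$ and $8\le L\le K^{1/3}$. For every $(\epsilon,\delta)$-DP mechanism $\mathcal M$, there is an admissible $w$ whose grafted mechanism has error at most $C\operatorname{err}(\mathcal M)$ in all symmetric norms simultaneously. In each such norm,
$$\inf_{\mathcal M}\operatorname{err}(\mathcal M)\asymp\frac1\epsilon\inf_{w\text{ admissible}}\|p(w)\|.$$

*Proof.* With the convention $\min\emptyset=\infty$, define
$$w(u)=8\Big(b\wedge200\epsilon\min\{G_\ell:1\le\ell\le(u\wedge L\wedge\log K)/30\}\Big).$$
This function is non-increasing, and it is positive by Lemma 8.

To verify (5), first let $d\in\mathcal S_0$. Give each index $i\in I$ the size $(1+u_i)\wedge L$, and pack the indices into as few bins of capacity $L$ as possible. All bins but one are more than half full, so there are at most $1+2\sum_{i\in I}(1+u_i)/L$ of them.

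A bin holds at most $L$ indices. Those with $w(u_i)=8b$ therefore contribute at most $1/8$ to the left side of (5). The others contribute at most $1/8$ by Lemma 9. Summing over the bins and using $\mathcal S\subseteq2\operatorname{conv}\mathcal S_0$ proves (5).

If $30\ell\le\log(K/j)$, then $r_\ell\ge j$. The corresponding gaps $G_\ell$ telescope to at most $\mathbb ET_j^*$. Hence
$$p_j(w)\lesssim b+\epsilon\,\mathbb ET_j^*.$$
Lemma 7 and (2) give $\|p(w)\|\lesssim\epsilon\operatorname{err}(\mathcal M)$. Theorem 5 completes the proof of both assertions. ∎

### D. One noise for every loss

In Theorem 10, the best width may depend on the norm. For sets of Orlicz type it does not, and the upper restriction on $L$ can be removed.

**Theorem 11.** Let $\mathcal S$ be of Orlicz type, $\epsilon\le1$ and $8\le L\le\infty$. Define
$$p_j=b+\int_0^{\lambda_j}\omega(u)\,\mathrm du,\qquad\omega(u)=\varphi\Big(\frac L{1+u}\wedge Ke^{-u}\Big).\tag{9}$$

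1. Every $(\epsilon,\delta)$-DP mechanism has $\operatorname{err}(\mathcal M)\gtrsim\|p\|/\epsilon$ in every symmetric norm.
2. There is a log-concave noise $T$, $(\epsilon,\delta)$-DP for $\mathcal S$, with $\mathbb E\|T\|\lesssim\|p\|/\epsilon$ in every symmetric norm.
3. If $L\le\sqrt K$, the i.i.d. grafted noise with width $w_\Phi$ is such a noise.

*Proof.* The vector $p$ does not depend on $L$ once $L\ge K$. For part 1, we may therefore assume $L<\infty$.

Fix $j$, and consider the integers $r=64^ij\le K/64$, $i\ge0$, for which $u=\log(K/r)$ is at most $L/2$. Apply Lemma 8 with $k=\lfloor r\wedge L/(2u)\rfloor$. Since $D(k)\ge\varphi(k)\ge\omega(u)/4$,
$$\mathbb E[T_r^*-T_{64r}^*]\ge\omega(u)/(16\epsilon).$$
These gaps sum to at most $\mathbb ET_j^*$.

Put $\beta=\log64$. The intervals $[u,u+\beta]$ cover $[2\beta,\ (L/2)\wedge\log(K/j)]$. Moreover, $\omega$ is non-increasing and $\omega(0)=\varphi(L\wedge K)\le2b$. It follows that $p_j\lesssim b+\epsilon\,\mathbb ET_j^*$. Lemma 7 and (2) prove part 1.

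For part 3, note that $u\le\log(eK)$ implies $Ke^{-u/2}\ge L/2$. Hence $w_\Phi(u)\le4\omega(u/2)$ on this range, and $p_j(w_\Phi)\le8p_j$. Lemma 3 and Theorem 5 apply.

Part 2 in the remaining range uses correlated noise and is proved in Appendix B. ∎

## V. Applications and discussions

### A. Optimality of the flipped Huber distribution

The distribution $\mathcal{FH}(\alpha,\gamma^2)$ of [2] has $\psi(t)=\alpha|t|/\gamma^2$ for $|t|\le\alpha$, and $\psi(t)=(t^2+\alpha^2)/(2\gamma^2)$ otherwise.

**Corollary 12.** Let $\mathcal S=\{\|d\|_1\le\Delta_1,\ \|d\|_2\le\Delta_2\}$, $\epsilon\le1$ and $\max\{8,\log(eK)\}\le L\le\sqrt K$. For a sufficiently large universal $C_1$, take
$$\gamma=\frac{C_1\sqrt L\,\Delta_2}\epsilon,\qquad\alpha=\frac{C_1L\Delta_2^2}{\epsilon\Delta_1}.$$
Then i.i.d. $\mathcal{FH}(\alpha,\gamma^2)$ noise is $(\epsilon,\delta)$-DP. In every symmetric norm, its error is within a universal constant of the least error of any $(\epsilon,\delta)$-DP mechanism.

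*Proof.* Here $\varphi(k)=\Delta_1\wedge\Delta_2\sqrt k$, and (1) gives $b\le2\varphi(L)$. Since $(1+u)e^{-u/4}\le2$,
$$be^{-u/4}+w_\Phi(u)\le6\varphi\big(L/(1+u)\big).$$
The flipped Huber slope at height $u$ is at most
$$\max\Big\{\frac\alpha{\gamma^2},\frac{\sqrt{2u}}\gamma\Big\}\le\frac{\sqrt2\,\epsilon}{C_1\varphi(L/(1+u))}.$$
Thus Theorem 5 gives privacy.

Next, $x(u)\le(\gamma^2u/\alpha)\wedge\gamma\sqrt{2u}\lesssim u\,\varphi(L/u)/\epsilon$. At $u=\lambda_j=\log(eK/j)$, we also have $p_j\ge\frac u2\omega(\frac u2)\ge\frac u4\varphi(L/u)$. Lemma 2 and Theorem 11 finish the proof. ∎

### B. Counts with bounded contributions

Suppose that each person adds one to at most $m$ of $K$ counts.

**Corollary 13.** Let $1\le m\le K$, $\epsilon\le1$, $8\le L<\infty$ and $\mu=m\wedge L$. The least expected maximum error of an $(\epsilon,\delta)$-DP mechanism has order
$$\frac1\epsilon\left[\sqrt{m\mu}+L\log\Big(1+\frac\mu L\Big(L\wedge\log\frac K\mu\Big)\Big)\right].\tag{10}$$

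*Proof.* The symmetric convex hull of the contributions is $\mathcal S_\Phi$, where $\Phi(a)=a/m$ for $a\le1$ and $\Phi(a)=\infty$ otherwise. Thus $\varphi(k)=m\wedge k$ and $b\asymp\sqrt{m\mu}$.

In (9), the range $u\ge\log(K/\mu)$ contributes at most $\mu$. On the remaining range, $\omega(u)\asymp(1/\mu+u/L)^{-1}$. Integrating gives (10).

The lower bound needs only zero–one records. In Lemma 8, we may replace $k$ by $k\wedge m$. In Lemma 7, vectors with at most $m$ unit entries already yield $\sqrt{m\mu}$. ∎

Formula (10) recovers the orders $(L\wedge\log(eK))/\epsilon$ for $m=1$ and $\sqrt{K(K\wedge L)}/\epsilon$ for $m=K$. Between them, a different law appears:
$$\log K\le m\asymp L\le\sqrt K\quad\Longrightarrow\quad\text{optimal maximum error}\asymp\frac{L\log\log K}\epsilon.$$
In this regime, the Gaussian mechanism has error of order $L\sqrt{\log K}/\epsilon$.

The result also covers very large domains. By Theorem 5, the grafted noise never exceeds
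$$\tau=C\big(\sqrt{m\mu}+L\log(1+\mu)\big)/\epsilon,$$
regardless of $K$. Setting noisy counts of size at most $\tau$ to zero suppresses every empty cell, so only non-empty cells need to be processed. The error is always at most $2\tau$, and (10) shows that this is optimal once $K\ge\mu e^L$. For $m\asymp L$ and $\delta\le\epsilon^2$, it replaces the order $L^{3/2}/\epsilon$ of Gaussian thresholding by $L\log L/\epsilon$.

### C. The cost of concentrated privacy

A mechanism is $(\xi,\eta)$-zCDP if the Rényi divergence of each order $s>1$ between its outputs on neighbouring datasets is at most $\xi+s\eta$. This notion covers compositions of pure, Gaussian and flipped Huber mechanisms [2], [23]. By [23, Lemma 3.5], it implies $(\epsilon,\delta)$-DP whenever
$$\xi+\eta+2\sqrt{\eta\log(1/\delta)}\le\epsilon.\tag{11}$$
For $m=1$, zCDP is known to be more costly than approximate DP when $\log(1/\delta)\ll\log K$ [23]. For larger $m$, the cost persists at much smaller $\delta$.

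**Theorem 14.** Let $K$ exceed a universal constant, $\epsilon\le1$ and $\log K\le L\le m\le\sqrt K$. Every $(\xi,\eta)$-zCDP mechanism for the counts above that satisfies (11) has expected maximum error
$$\gtrsim\sqrt{mL\log K}/\epsilon.$$
If $m\ge L(\log\log K)^2$, this exceeds the $(\epsilon,\delta)$-DP optimum by a factor of order $\sqrt{\log K}$.

*Proof.* Consider the integers $r=64^i\lceil\sqrt K\rceil\le K/64$, $i\ge0$. There are at least $c\log K$ of them. For each, put
$$u=\log(K/r),\qquad L'=2mu,\qquad\epsilon'=3\epsilon\sqrt{mu/L}.$$
Since $L'\ge L$, condition (11) gives
$$\xi+\eta+2\sqrt{\eta\big(L'+\log(1/\epsilon)\big)}\le\epsilon\big(1+\sqrt{L'/L}\big)\le\epsilon'.$$
The mechanism is therefore $(\epsilon',\epsilon'e^{-L'})$-DP. Moreover, $u\le L/2$ implies $\epsilon'\le m$.

By the remark after Lemma 6, one vector $T$ satisfies (7) for all these pairs. Lemma 8 with $k=m$ gives
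$$\mathbb E[T_r^*-T_{64r}^*]\ge\frac m{4\epsilon'}\ge\frac1{12\epsilon}\sqrt{\frac{mL}{\log K}}.$$
Summing over $r$ proves the lower bound. The comparison follows from (10). ∎

### D. Discussions

The results explain what each sensitivity contributes. A Laplace centre and a Gaussian tail are what the $\ell_1$ and $\ell_2$ bounds call for. An $\ell_\infty$ bound permits a third and steeper segment, and Theorem 14 shows that accounting through (11) forfeits its benefit.

There are also limitations. The constants have not been optimized, so the theorems do not rank mechanisms whose errors differ by a bounded factor. We do not treat $\epsilon>1$, asymmetric problems, or datasets of bounded size. Outside the Orlicz class, our characterization requires $L\le K^{1/3}$. For $L>\sqrt K$, we specify the optimal density but give no sampling algorithm.

## VI. Conclusions

This article related the slope of a noise density at each height to the sensitivity of the query, and showed that the order statistics of every private mechanism obey the same relation. For symmetric problems with $\epsilon\le1$ and $8\le L\le K^{1/3}$, i.i.d. noise is therefore optimal up to constants. For sensitivity sets of Orlicz type, one noise serves all symmetric losses, including under pure privacy. Finding the sharp constants, and the optimal shape at large $\epsilon$, remain open.

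## Appendix A. Proof of Lemma 7

Put $R=\mathbb E\|T\|_1/K$. We first show that for non-zero, non-negative $d\in\mathcal S_0$ and $1\le q\le L/8$,
$$4R\ge n\Big(\frac{\|d\|_2}{12\sqrt q}-\|d\|_\infty\Big),\qquad n=\lfloor q/\epsilon\rfloor.\tag{12}$$

Permute $d$ so that $\sum_id_i^2\,\mathbb E|T_i|\le R\|d\|_2^2$. By Markov's inequality applied twice, with probability at least $1/2$ the coordinates with $|T_i|\le4R$ carry at least half of $\|d\|_2^2$.

Let $H=4R+n\|d\|_\infty$, and let $\chi(s)$ be $s/H$ clipped to $[-1,1]$. For independent uniform signs $\sigma_i$, define
$$Z(t)=\sum_i\sigma_id_i\chi(t_i),\qquad v_i=n\sigma_id_i.$$
Condition on a value of $T$ in the event above. Then $Z(T+v)$ has mean at least $n\|d\|_2^2/(2H)$ and variance at most $\|d\|_2^2$. By Chebyshev's inequality,
$$\mathbb P\big\{Z(T+v)\ge n\|d\|_2^2/(2H)-2\|d\|_2\big\}\ge3/8.$$

On the other hand, Hoeffding's inequality gives $\mathbb P\{Z(T)\ge4\sqrt q\|d\|_2\}\le e^{-8q}$. By (7),
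$$\mathbb P\{Z(T+v)\ge4\sqrt q\|d\|_2\}\le(1+4q)e^{-6q}<3/8.$$
Hence $n\|d\|_2/(2H)\le6\sqrt q$, which is (12).

Next, let $k=\lfloor L\rfloor\wedge K$. We claim that $D(k)\lesssim\epsilon R$.

- If $k\ge576$, apply (12) to a flat vector with $k$ non-zero entries and $q=k/576$.
- If $k<576$, then $D(k)\le576D(1)$. Put $h=\lfloor1/\epsilon\rfloor D(1)$ and $P_i=\mathbb P\{|T_i|\ge h/2\}$. By (7), $1-P_i\le e^2(P_i+4e^{-8})$. Hence $P_i\ge1/10$ for all $i$, and $R\ge h/20$.

This proves the lemma when $K\le L$. Otherwise, let $d$ be a non-negative maximizer for $b$ with its $k$ largest coordinates set to zero. Then $\|d\|_\infty\le2D(k)/L$. Applying (12) with $q=L/8$ gives $\sqrt L\|d\|_2\lesssim\epsilon R+D(k)$. Therefore $b\lesssim\epsilon R$. ∎

## Appendix B. Proof of Theorem 11, part 2

We use two facts about log-concave functions.

- Marginals of a log-concave function are log-concave (Prékopa [24]).
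- If $X$ is log-concave and $\mathbb P\{\|X\|\le r\}\ge2/3$ for some norm, then $\mathbb E\|X\|\lesssim r$ (Borell [25]).

*1) A steeper product density.* If $L<K$, put
$$\kappa(u)=\kappa_{w_\Phi}(u)+\frac1{\varphi(Ke^{-u/2})},\qquad N(y)=\max_{d\in\mathcal S}\|\langle\Pi y,d\rangle\|_{(L)},$$
where $\Pi$ is a uniform signed permutation. If $L\ge K$, keep only the second term of $\kappa$, and put $N(y)=\max_{d\in\mathcal S}\langle y,d\rangle$. In both cases, $N$ is a symmetric norm.

Let $X$ have i.i.d. coordinates with slope $\kappa$, joint density $g$ and score $S$. By Lemma 3, for all $d\in\mathcal S$,
$$\sum_i\frac{|d_i|}{\varphi(Ke^{-U_i/2})}\le2\Big(1+\frac1K\sum_ie^{U_i/2}\Big)\le4\widehat M.$$
The permutation case of Lemma 4 bounds the contribution of $\kappa_{w_\Phi}$ to $N(S)$ by $C\widehat M$. Hence $\mathbb EN(S)\le A$ for a universal constant $A$.

We also have $1/\kappa(u)\le be^{-u/4}+2\omega(u/2)$. When $L<K$, in addition $1/\kappa(u)\le be^{L-u/4}$. Integrating as in Theorem 5 gives $x(\log(eK/j))\le8p_j$. By Lemma 2, $\mathbb E\|X\|_\diamond\lesssim1$ for the norm
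$$\|t\|_\diamond=\max_j\frac{\sum_{i\le j}t_i^*}{\sum_{i\le j}p_i}.$$

*2) Making the score bound hold everywhere.* Let $N^\circ$ be the dual norm of $N$, and define
$$g_s(t)=\max_{N^\circ(y)\le s}g(t-y),\qquad\widetilde g(t)=\sup_yg(t-y)e^{-20AN^\circ(y)}.$$
The function $g_s(t)$ is jointly log-concave in $(t,s)$. By Prékopa's theorem, $F(s)=\int g_s$ is log-concave. It satisfies $F(0)=1$ and
$$F'(0)=\int N(\nabla g)=\mathbb EN(S)\le A.$$
To justify differentiating under the integral, note that $\kappa(u)=O(e^{u/2})$. Thus $|\nabla g|$ is bounded by a multiple of $\sqrt g$, which decays exponentially.

Consequently, $F(s)\le e^{As}$. Since $g_s$ increases with $s$,
$$g\le\widetilde g\le\int_0^\infty20Ae^{-20As}g_s\,\mathrm ds,\qquad\text{and so}\qquad1\le\int\widetilde g\le\frac{20}{19}.$$
Let $\widetilde X$ have density proportional to $\widetilde g$. This density is log-concave and invariant under signed permutations. Its logarithm is $20A$-Lipschitz for $N^\circ$, so its score satisfies $N(\widetilde S)\le20A$ almost surely.

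*3) Privacy.* Put $T=(40A/\epsilon)\widetilde X$. Its score $S_T$ satisfies $N(S_T)\le\epsilon/2$. If $L\ge K$, Lemma 1 gives $(\epsilon,0)$-DP.

If $L<K$, then $S_T$ has the same law as $\Pi S_T$ for an independent $\Pi$. Applying (4) conditionally on $S_T$ gives $\mathbb E(|\langle S_T,d\rangle|-\epsilon/2)_+\le\delta/2$. Lemma 1 again applies.

*4) Accuracy.* The density of $\widetilde X$ is at least $\frac{19}{20}g$. By Markov's inequality, $\mathbb P\{\|\widetilde X\|_\diamond\le C\}\ge2/3$, and Borell's lemma gives $\mathbb E\|\widetilde X\|_\diamond\lesssim1$. Ky Fan's theorem gives $\|t\|\le\|t\|_\diamond\|p\|$ in every symmetric norm. Therefore $\mathbb E\|T\|\lesssim\|p\|/\epsilon$. ∎
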